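# Universality of the Learning Coefficient of Reduced Rank Regression with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aoyagi and Watanabe determined the learning coefficient λ of reduced rank regression with M inputs, N outputs and H hidden units. It is a multiple of 1/2, its order m is at most 2, and H+1 rounds of blowing up suffice to find it. We study what remains of these results when a fixed set of entries of the regression matrix is never observed. When the number of missing entries is below an explicit bound, we prove an exact formula with a determinantal correction term. We then prove universality. Let f be a polynomial map of circuit size s with a real zero. If H ≥ 2 and min{M, N, M+N−H} is at least a constant times s, then a suitable pattern and true matrix reproduce the order m of f, and its coefficient λ up to a multiple of 1/2. Already for H = 2, computing λ is NP-hard, and resolution by smooth centers in the zero set can require exponentially many rounds. For H = 1 and for H ≥ M+N−1, λ remains an easily computed multiple of 1/2.

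## 1 Introduction

A three-layer linear network represents an N×M regression matrix as a product BA, where A is H×M and B is N×H. The factors are not identifiable, so Bayesian learning in this model is governed by singularities.

Let K(w) be the Kullback distance from the true distribution and ψ(w) a smooth prior with compact support. Let −λ be the largest pole of

$$J(z)=\int K(w)^z\psi(w)\,dw,$$

and let m be its order. For n samples, Watanabe's theory [19, 20] gives the stochastic complexity and the generalization error as

$$F(n)=\lambda\log n-(m-1)\log\log n+O(1),\qquad G(n)=\lambda/n+o(1/n).$$

Aoyagi and Watanabe [2] found λ and m for reduced rank regression by recursive blowing up. Their answer depends on the true matrix only through its rank. Aoyagi [1] treated deep linear networks, and Pepin Lehalleur and Rimányi [11] identified 2λ there with a codimension. Treisman [15] proved that, in reduced rank regression, 2λ is a codimension locally at every true parameter. Wang and Yang [18] derived PAC-Bayes bounds from the resolution in [2]. In all these works the loss involves every entry of the product matrix.

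This paper treats the case in which some entries are never observed. We extend the formula of [2] to a limited number of missing entries, using a volume estimate that is uniform in the true matrix. We then show that the learning coefficient of every integer polynomial map with a real zero occurs, up to a multiple of 1/2, for suitable patterns and true matrices. This holds from width H = 2 up to widths close to M+N. In particular it holds for wide networks that impose no rank constraint at all.

Encoding equations in geometric or rank conditions is an old idea. Our encodings follow the von Staudt constructions behind Mnëv's theorem [7, 8] and Valiant's determinantal representations [17]. Hardness of the existence of low rank completions is known [4, 10, 13], including for symmetric matrices with unknown diagonal [16]. Those results concern solution sets. They do not determine the poles of J(z), which also depend on the singularities created by redundant hidden units.

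## 2 Resolution of singularities

Norms are Euclidean or Frobenius norms. The symbols ≲ and ≍ hide constants independent of the small parameter ε. We use the following standard consequence of resolution of singularities.

**Theorem [Hironaka [5], Watanabe [20]].** *Let f be a real analytic map, not identically zero, with f(x₀) = 0. There are a rational λ > 0 and an integer m ≥ 1 such that, for every sufficiently small neighborhood O of x₀,*

$$\operatorname{vol}\{x\in O:\|f(x)\|\le\varepsilon\}\asymp\varepsilon^{2\lambda}|\log\varepsilon|^{m-1}.\tag{1}$$

*If ψ ≥ 0 is smooth, supported in O and positive at x₀, then the largest pole of ∫‖f‖²ᶻψ is −λ, with order m.*

We call (λ, m) the *local pair*, and assign (0, 1) to the zero map. A polynomial map has finitely many local pairs, since one algebraic resolution serves all its zeros. Let (λ(f), m(f)) be the pair with the smallest λ and, subject to that, the largest m. A zero with this pair is a *worst zero*. Then (1) holds with (λ(f), m(f)) on every bounded open set containing a worst zero.

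Three rules follow from (1).

- **(a)** The local pair depends only on the ideal generated by the components of f. Analytic coordinate changes and unused variables do not affect it.
- **(b)** Adding a new coordinate as a new generator increases λ by 1/2 and preserves m.
- **(c)** If f vanishes on a submanifold of codimension ℓ, then λ(f) ≤ ℓ/2.

We say that g *expands* f with shift e if there is a surjection π from the zeros of g onto the zeros of f with the following property. Near each zero z there are analytic coordinates (x, y₁, …, yₑ, t), with x(z) = π(z), in which the ideal of g is generated by f(x), y₁, …, yₑ. Expansion is transitive, and it implies

$$\lambda(g)=\lambda(f)+e/2,\qquad m(g)=m(f).\tag{2}$$

We verify expansions by elimination. If a generator is a unit times v − φ, where φ does not involve the variable v, we take v − φ as a coordinate and replace v by φ in the other generators.

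A *recursive blowing up* of K starts on a neighborhood of a zero. It blows up a closed analytic submanifold contained in the zero set, covers the result by charts, and repeats this for the pull-back of K in each chart. It stops when the pull-back is locally a unit times a monomial. Its *depth* is the length of the longest chain of blowing ups. The procedure of [2] has depth at most H+1.

## 3 Application to reduced rank regression with missing entries

Fix a set Ω of positions in an N×M matrix, and let k = MN − |Ω|. The input x is the j-th unit vector with probability qⱼ > 0. The output is y = BAx plus standard Gaussian noise, and yᵢ is recorded only when (i, j) ∈ Ω. The true distribution is then described by a partial matrix C = (Cᵢⱼ), (i, j) ∈ Ω, and

$$K(A,B)=\tfrac12\sum_{(i,j)\in\Omega}q_j\big((BA)_{ij}-C_{ij}\big)^2 .$$

Let X(ξ), ξ ∈ ℝᵏ, be the completion of C whose missing entries are ξ. Let r be the least rank of a completion. We assume r ≤ H, which says that the model contains the true distribution. Let Δ(ξ) be the vector of all (r+1)×(r+1) minors of X(ξ), with Δ = 0 if r = min{M, N}.

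From now on, (λ, m) is the pair of the map (A, B) ↦ ((BA)ᵢⱼ − Cᵢⱼ), (i, j) ∈ Ω. It gives the largest pole of J(z) and its order whenever ψ is positive at a worst zero. This includes every prior that is positive on a sufficiently large ball.

**Theorem [Aoyagi and Watanabe [2]].** *Let k = 0 and, transposing if necessary, M ≤ N. Put p = min{N, H} and νᵢ = N+H−2i+1. Then (λ, m) = (λᵣ, mᵣ), where*

$$2\lambda_r=rN+\sum_{i=1}^{p}\min\{M-r,\nu_i\},\qquad m_r=1+\#\{i\le p:\nu_i=M-r\}.\tag{3}$$

*Every factorization of the true matrix with rank A = rank B = r is a worst zero.*

The last assertion is explicit in [15, Theorem A′]. To compare (3) with [2], note that the sum equals the minimum of t(M−r) + (N−t)(H−t) over 0 ≤ t ≤ p. Every minimizer has t ≥ r, because νᵢ > M−r for i ≤ r. Note also that mᵣ = 1 when M+N+H+r is even.

For r < min{M, N, H}, put

$$\kappa_r=2\lambda_{r+1}-2\lambda_r=\max\Big\{M-H,\;N-H,\;\Big\lfloor\frac{M+N-H-r}{2}\Big\rfloor,\;0\Big\}.$$

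For r = min{M, N, H}, put κᵣ = ∞.

A polynomial map has *size s* if it is given by a circuit with s inputs, gates and outputs in total. The gates are additions, multiplications and the constants 0, ±1.

**Main Theorem.**

**(1)** *If k < κᵣ, then*

$$\lambda=\lambda_r-\frac k2+\lambda(\Delta),\qquad m=m_r+m(\Delta)-1 .$$

**(2)** *There is an absolute constant c with the following property. Let f be a polynomial map of size s with a real zero, and suppose that*

$$H\ge2,\qquad \min\{M,\,N,\,M+N-H\}\ge cs .$$

*In time polynomial in M+N one can construct an integer e and an N×M partial matrix with entries 0, ±1, completable to rank at most H, such that*

$$\lambda=\lambda(f)+e/2,\qquad m=m(f).$$

*If also H ≥ cs, then at most cs entries are missing, all on the diagonal.*

**(3)** *If H = 1, then 2λ is an integer computable in polynomial time. If H ≥ M+N−1, then 2λ = |Ω|.*

**Example.** Let M = N = 4, H = 2 and

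$$X(\xi)=\begin{pmatrix}\xi_1&1&1&0\\1&\xi_2&0&1\\2&2&\xi_3&1\\2&2&1&\xi_4\end{pmatrix}.$$

Completions of this pattern are studied in [3]. Here r = 2. Pivoting on the identity block shows that the ideal of Δ is

$$(\xi_1\xi_3-1,\ \xi_2+\xi_3-2,\ \xi_1+\xi_4-2,\ \xi_2\xi_4-1).$$

Eliminating ξ₂, ξ₃, ξ₄ leaves (ξ₁−1)², so λ(Δ) = 3/2 + 1/4. Hence λ = 6 − 2 + 7/4 = 23/4.

The proof uses five lemmas. The first two make (3) uniform in the true matrix. In them, r is any integer with 0 ≤ r ≤ min{M, N, H}. Write σ₁(X) ≥ σ₂(X) ≥ ⋯ for the singular values of X, continued by zeros. For a bounded open set O of parameters, put

$$V_O(X,\varepsilon)=\operatorname{vol}\{(A,B)\in O:\|BA-X\|\le\varepsilon\},\qquad \tau_r(\varepsilon)=\varepsilon^{2\lambda_r}|\log\varepsilon|^{m_r-1}.$$

**Lemma 1.** *Let δ > 0, and let γ = 0 or 0 < γ < κᵣ. Uniformly over all X with σᵣ(X) ≥ δ (over all X if r = 0),*

$$V_O(X,\varepsilon)\lesssim\tau_r(\varepsilon)\,\rho^\gamma,\qquad \rho=\min\{1,\varepsilon/\sigma_{r+1}(X)\}.$$

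*Proof.* Assume M ≤ N. If r = M, then ρ = 1. If r = H, then the volume is zero unless ρ = 1. In these two cases it suffices to treat γ = 0. Put θ = 0 when γ = 0, and θ = γ/κᵣ < 1 otherwise.

Let A and B have independent standard Gaussian entries, and put S = ε²I + BBᵀ. The Gaussian density is bounded below on O. Integrating over A gives

$$V_O(X,\varepsilon)\lesssim \mathbb E\,e^{-\|BA-X\|^2/2\varepsilon^2}
=\mathbb E_B\Big[\det(S/\varepsilon^2)^{-M/2}e^{-\|S^{-1/2}X\|^2/2}\Big].\tag{4}$$

The law of B is invariant under left rotations. We may therefore replace X in (4) by UΣ, where Σ = diag(σ₁, …, σ_M) and U is a uniformly distributed N×M matrix with orthonormal columns, independent of B.

Realize U through the QR decomposition Γ = UT of a standard Gaussian N×M matrix Γ. The upper triangular factor T is independent of U [9]. We have TΣ = ΣT′, where T′ is upper triangular with T′ⱼₗ = Tⱼₗσₗ/σⱼ for j ≤ l, and 0/0 is read as 0. Since the singular values decrease, ‖T′‖ ≤ ‖T‖.

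The event ‖T‖ ≤ 1 has a fixed positive probability, and on it $\|S^{-1/2}\Gamma\Sigma\|\le\|S^{-1/2}U\Sigma\|$. Hence

$$\mathbb E_U\,e^{-\|S^{-1/2}U\Sigma\|^2/2}\lesssim\mathbb E_\Gamma\,e^{-\|S^{-1/2}\Gamma\Sigma\|^2/2}
=\prod_{i=1}^N\prod_{l=1}^M\Big(1+\frac{\sigma_l^2}{\varepsilon^2\eta_i^2}\Big)^{-1/2},\tag{5}$$

where $\eta_i=(1+\beta_i^2/\varepsilon^2)^{1/2}$ and βᵢ = σᵢ(B).

A factor of (5) with l ≤ r is at most εηᵢ/δ. A factor with l = r+1 is at most $\min\{1,\eta_i\rho\}\le(\eta_i\rho)^\theta$. We use this second bound only for i in

$$\mathcal I=\{i\le N:\ i>p\ \text{ or }\ \nu_i<M-r\},$$

and bound all remaining factors by 1. By (3), $|\mathcal I|=\kappa_r$ whenever κᵣ is finite. Thus

$$V_O(X,\varepsilon)\lesssim\varepsilon^{rN}\rho^\gamma\ \mathbb E\prod_{i=1}^p\eta_i^{-a_i},$$

where aᵢ = M−r−θ for $i\in\mathcal I$, and aᵢ = M−r otherwise.

The joint density of β₁ ≥ ⋯ ≥ βₚ is a constant times [9]

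$$\prod_i\beta_i^{|N-H|}e^{-\beta_i^2/2}\prod_{i<j}(\beta_i^2-\beta_j^2)\ \le\ \prod_i\beta_i^{\nu_i-1}e^{-\beta_i^2/2}.$$

Use this bound and drop the ordering, so that the integral factorizes. For ν > 0 and a ≥ 0, splitting the range at ε and 1 gives

$$\int_0^\infty\beta^{\nu-1}(1+\beta^2/\varepsilon^2)^{-a/2}e^{-\beta^2/2}d\beta\lesssim
\begin{cases}\varepsilon^{\min\{\nu,a\}},&\nu\ne a,\\ \varepsilon^{\nu}|\log\varepsilon|,&\nu=a.\end{cases}$$

For $i\in\mathcal I$ with i ≤ p we have νᵢ ≤ M−r−1 < aᵢ. So subtracting θ changes neither an exponent nor a logarithm, and (3) gives the claim. Q.E.D.

Related Gaussian and singular value calculations for the zero matrix appear in [14, 15]. The decay in σᵣ₊₁(X), which comes from (5), is the additional information we need.

**Lemma 2.** *Let X₀ = B₀A₀, where all three matrices have rank r, and let O contain (A₀, B₀). Then V_O(X, ε) ≳ τᵣ(ε), uniformly over X sufficiently close to X₀ with σᵣ₊₁(X) ≤ ε/(2M).*

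*Proof.* Truncating the singular value decomposition gives a matrix X′ of rank r, close to X₀, with ‖X − X′‖ ≤ ε/2. Write X′ = PX₀Q with P and Q close to the identity.

Fix a sufficiently small neighborhood O′ of (A₀, B₀). The map (A, B) ↦ (AQ, PB) has Jacobian close to 1. It sends {(A, B) ∈ O′ : ‖BA − X₀‖ ≤ ε/8} into {(A, B) ∈ O : ‖BA − X‖ ≤ ε}. The first set has volume ≍ τᵣ(ε) by the theorem of Aoyagi and Watanabe. Q.E.D.

We next encode polynomials. A *basic system* is a list of equations of the forms

$$x=a\quad(a=0,\pm1),\qquad x+y=z,\qquad xy=z,$$

with distinct variables within each equation. We identify a system with the map formed by the differences of the two sides.

**Lemma 3.** *A map of size s is expanded by a basic system with O(s) variables and equations.*

*Proof.* Introduce a variable and its defining equation for each gate, and set each output equal to 0. If a gate uses the same variable twice, first copy that variable by multiplying it by a fresh constant 1. Eliminating the gate variables in order recovers the map. Q.E.D.

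**Lemma 4.** *Let f have size s and a real zero. There is a partial matrix with O(s) rows and columns and entries 0, ±1, whose missing entries are its first k = O(s) diagonal entries, such that r = 2k and Δ expands f.*

*Proof.* Take the basic system of Lemma 3. For each variable xⱼ use three unknowns xⱼ, xⱼ′, xⱼ″. For each equation $x_ax_b=x_c$ use one further unknown z. List the unknowns as ξ₁, …, ξₖ, with the z's last.

Attach to them the row vectors Yₗ = ξₗZₗ ∈ ℝ² given respectively by

$$x_j(1,0),\qquad x_j'(0,1),\qquad x_j''(1,1),\qquad z(x_a,1).$$

Stack these rows into k×2 matrices Y and Z, and put Ξ = diag(ξ). Then Y = ΞZ and Z = R + WY, where R and W are constant 0–1 matrices and W is strictly lower triangular.

Let Φ be the matrix with two columns and the following rows.

| For each | Row of Φ |
|---|---|
| variable $x_j$ | $x_j(1,0)+x_j'(0,1)-x_j''(1,1)$ |
| equation $x_j=a$ | $x_j(1,0)-(a,0)$ |
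| equation $x_a+x_b=x_c$ | $x_a(1,0)+x_b(1,0)-x_c(1,0)$ |
| equation $x_ax_b=x_c$ | $z(x_a,1)-x_c(1,0)-x_b'(0,1)$ |

Eliminating xⱼ″ = xⱼ, xⱼ′ = xⱼ and $z=x_b$ recovers the basic system. Hence Φ expands f.

We have Φ = D + LY for constant matrices D and L with entries 0, ±1. Put

$$X(\xi)=\begin{pmatrix}\Xi&-I&0\\ I&-W&-R\\ 0&L&D\end{pmatrix},\qquad\text{so that}\qquad
X(\xi)\begin{pmatrix}Z\\Y\\I_2\end{pmatrix}=\begin{pmatrix}0\\0\\\Phi\end{pmatrix}.$$

The upper left 2k×2k block has determinant ±det(I − WΞ) = ±1. Row and column operations that are invertible over the polynomial ring therefore transform X(ξ) into I₂ₖ ⊕ Φ. Since Φ has a real zero, r = 2k. The minors of size 2k+1 generate the same ideal as the entries of Φ. Q.E.D.

**Lemma 5.** *There is an absolute constant c₁ with the following property. Let f have size s and a real zero, let H ≥ 2, and let min{M, N} ≥ H + c₁s. Then there is an N×M partial matrix C with entries 0, ±1 for which the system (BA)ᵢⱼ = Cᵢⱼ, (i, j) ∈ Ω, expands f.*

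*Proof.* **Step 1.** We expand the basic system into a system with ordinary variables and barred variables. Besides constant equations for ordinary variables, it has equations of two forms:

$$x+y=2z\quad(x\ne z),\tag{6}$$

$$x-z=1-\bar y z\quad(x\ne z).\tag{7}$$

The inequalities specify the open set on which the system is considered. First introduce variables fixed at 0 and −1.

To replace an addition x + y = z, take new variables t₀, …, t₃ and impose four equations of the form (6):

$$t_0+t_1=2x,\qquad t_1+t_2=2z,\qquad t_2+t_3=2y,\qquad t_3+t_0=2\cdot0 .$$

The first three eliminate t₁, t₂, t₃. The last becomes 2(x+y−z) = 0. The variable t₀ is free, and for any x, y, z the inequalities exclude at most four of its values. Thus no zero is lost.

To replace a multiplication xy = z, take new variables t and t′ with t + y = t′. For each u ∈ {t, t′}, take new variables ū and pᵤ and impose two equations of the form (7):

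$$u-(-1)=1-\bar u\cdot(-1),\qquad p_u-x=1-\bar u x .$$

They give ū = u and pᵤ = 1 + x − ux, under the conditions u ≠ −1 and ux ≠ 1. Finally impose $z+p_{t'}=p_t$, which becomes z = xy. The variable t is free, and at most four of its values are excluded. The two additions used here are replaced as above.

The resulting system expands f and has O(s) variables and equations.

**Step 2.** Let bᵢ be the rows of B and aⱼ the columns of A. Prescribe the upper left H×H block of BA to be the identity. The matrix A₁ of the first H columns of A is then invertible at every zero.

Use A₁, the vectors A₁⁻¹aⱼ (j > H) and the vectors bᵢA₁ as coordinates. In these coordinates BA does not depend on A₁, so we may take a₁, …, a_H to be the unit vectors. The identity block then eliminates b₁, …, b_H as the unit vectors too.

An observed entry in the first H rows or columns now prescribes one coordinate of another vector. In this way, prescribe coordinates 3, …, H of all other vectors to be zero, and regard those vectors as lying in ℝ².

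Give each ordinary variable x a column (x, 1), by prescribing the second coordinate. Give each barred variable ȳ a column (1, ȳ), by prescribing the first. A constant equation for x prescribes the remaining coordinate of its column. These prescriptions are consistent because the system has a zero.

Give each equation (6) or (7) its own row b. Its observed entries are 1 in the column of x and 0 in the column of z. These two conditions are solvable exactly when x ≠ z, and they eliminate

$$b=\frac{(1,-z)}{x-z}.$$

For (6), also observe −1 in the column of y. For (7), observe 1 in the column of ȳ. The remaining generators are respectively

$$\frac{x+y-2z}{x-z}\qquad\text{and}\qquad\frac{1-\bar yz-(x-z)}{x-z},$$

which are (6) and (7) up to units.

We have used H + O(s) rows and columns. Fill all further rows and columns with observed zeros. Their vectors are eliminated as zero, and their other entries add nothing to the ideal. Q.E.D.

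**Proof of Main Theorem.**

**(1)** Let v_O(ε) be the volume of the set of (A, B) ∈ O with $\sum_\Omega((BA)_{ij}-C_{ij})^2\le\varepsilon^2$. By Fubini's theorem,

$$\varepsilon^k v_O(\varepsilon/2)\lesssim\int_{\mathbb R^k}V_O(X(\xi),\varepsilon)\,d\xi\lesssim\varepsilon^k v_O(\varepsilon).\tag{8}$$

For ε ≤ 1 the integrand vanishes outside a fixed compact ball. If r ≥ 1, then σᵣ(X(ξ)) is bounded below on that ball, because no completion has rank less than r. Consequently, on the ball,

$$\|\Delta(\xi)\|\asymp\sigma_1\cdots\sigma_{r+1}\asymp\sigma_{r+1}(X(\xi)).$$

By rule (c), 2λ(Δ) ≤ k. Choose γ with k < γ < κᵣ. For all t ≥ ε, the part of the ball where ‖Δ‖ ≤ t has volume $\lesssim t^{2\lambda(\Delta)}|\log\varepsilon|^{m(\Delta)-1}$. Apply Lemma 1 and divide the ball at the levels ‖Δ‖ = 2ʲε. This gives

$$\int V_O(X(\xi),\varepsilon)\,d\xi\lesssim\tau_r(\varepsilon)\,\varepsilon^{2\lambda(\Delta)}|\log\varepsilon|^{m(\Delta)-1}\sum_{j\ge0}2^{-j(\gamma-2\lambda(\Delta))}.$$

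The series converges, and the estimate holds for every bounded O.

For the reverse inequality, let ξ₀ be a worst zero of Δ, and write X(ξ₀) = B₀A₀ with factors of rank r. Let O be any bounded neighborhood of (A₀, B₀). Integrate Lemma 2 over the ξ near ξ₀ with σᵣ₊₁(X(ξ)) ≤ ε/(2M). By (1),

$$\int V_O(X(\xi),\varepsilon)\,d\xi\gtrsim\tau_r(\varepsilon)\,\varepsilon^{2\lambda(\Delta)}|\log\varepsilon|^{m(\Delta)-1}.$$

Together with (8), this proves the formula. It also shows that (A₀, B₀) is a worst zero.

**(2)** Let k = O(s) be the number in Lemma 4, and take c sufficiently large.

If 2 ≤ H ≤ 2k, then min{M, N} ≥ H + c₁s. Lemma 5 and Equation (2) give the result.

If H ≥ 2k+1, use the matrix of Lemma 4. If necessary, take its direct sum with the 1×1 matrix (1), so that r ∈ {2k, 2k+1} makes M+N+H+r even. Then r ≤ H and mᵣ = 1. Enlarge the matrix to size N×M with observed zeros. Neither operation changes the ideal of Δ.

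For large c we have M+N−H ≥ 4k+3, so κᵣ > k. Part (1) gives λ = λᵣ − k/2 + λ(Δ) and m = m(Δ). Since 2λᵣ is an integer and Δ expands f, the assertion follows. This case includes all H ≥ cs.

Both constructions take polynomial time and do not require a zero of f to be known. The integer e is obtained from (3) and a count of the eliminated variables.

**(3)** Let H ≥ M+N−1. Then (3) gives 2λᵣ = MN. Lemma 1 with γ = 0, together with (8), gives 2λ ≥ MN − k. Any completion can be written as BA with A injective. At such a point the map (A, B) ↦ BA is a submersion, so rule (c) gives 2λ ≤ |Ω|.

Let H = 1, and regard Ω as a bipartite graph on the scalar variables aⱼ and bᵢ. Let S₁ be the set of vertices incident with a nonzero entry, and let ℓ be the number of components formed by the nonzero entries. The variables in S₁ are nonzero at every zero of K. Their equations are linear in the logarithms of the absolute values, with rank |S₁| − ℓ. No zero entry joins two vertices of S₁.

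Let S₂ be the set of other vertices adjacent to S₁. Their variables belong to the ideal. What remains is the monomial map (bᵢaⱼ) of the graph induced outside S₁ ∪ S₂. Let μ be the matching number of that graph.

A maximum matching bounds the volume in (1) for this monomial map by a constant times (ε|log ε|)^μ. By König's theorem there is a vertex cover of size μ, which gives a subspace of zeros of codimension μ. So the monomial map has coefficient μ/2, and

$$2\lambda=|S_1|-\ell+|S_2|+\mu .$$

Q.E.D.

**Corollary.**

**(1)** *Fix a rational number α and an integer m₀ ≥ 1. Whenever H ≥ 2 and min{M, N, M+N−H} is sufficiently large, some partial matrix has λ − α ∈ ½ℤ and m = m₀.*

**(2)** *Computing λ for partial matrices with entries 0, ±1 is NP-hard for each fixed H ≥ 2. For each fixed rational 0 < η < 2, it is also NP-hard when M = N, H = ⌊ηN⌋ and only diagonal entries are missing.*

**(3)** *There is an absolute constant c₂ > 0 with the following property. If H ≥ 2 and min{M, N} − H is sufficiently large, then for some partial matrix with entries 0, ±1 every recursive blowing up of K has depth at least $2^{c_2(\min\{M,N\}-H)}$.*

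*Proof.* **(1)** We may assume α = a/b with positive integers a and b. Take $f=\prod_{l=1}^{m_0}\|x_l\|^{2b}$ with $x_l\in\mathbb R^{4a}$. Polar coordinates show that its pair is (a/b, m₀). Apply Main Theorem (2).

**(2)** We reduce from positive one-in-three satisfiability, which is NP-complete [12]. For an instance with v variables, put uᵢ = ‖xᵢ‖², where xᵢ ∈ ℝ⁸ and 0 ≤ i ≤ v. Let f consist of the quartic forms

$$(u_i-u_0)(u_i-2u_0)\quad(1\le i\le v),\qquad u_0(u_i+u_j+u_l-4u_0)\quad\text{for each clause }\{i,j,l\}.$$

Its size is linear in the size of the instance. A zero with u₀ = 0 is the origin. A zero with u₀ > 0 gives a satisfying assignment, in which variable i is true when uᵢ = 2u₀.

If the instance is unsatisfiable, then ‖f(x)‖ ≍ ‖x‖⁴ on $\mathbb R^{8(v+1)}$, so λ(f) = v+1. If it is satisfiable, then f vanishes on a product of spheres of codimension v+1, so λ(f) ≤ (v+1)/2. Apply Main Theorem (2) with M = N a sufficiently large constant multiple of the size of f. Since e is known, λ decides the instance.

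**(3)** Let d = 2ˢ. The map (x, y) ↦ (xᵈ, y) has size O(s) by repeated squaring. Apply Lemma 5 with s proportional to min{M, N} − H. Near any zero there are centered coordinates in which

$$K\asymp x^{2d}+y^2+y_1^2+\cdots+y_e^2 .$$

For a ∈ {0, 1}, consider the arc x = t, y = atᵈ, with all other coordinates zero. Both arcs avoid the zero set for t ≠ 0, so they lift through every blowing up. Initially they agree modulo tᵈ.

Suppose that their lifts agree modulo tʲ, with j ≥ 2. If the next center misses their common base point, nothing changes. Otherwise write the center locally as {u₁ = ⋯ = uₗ = 0}.

The pull-back of x vanishes on the center, so it lies in the ideal (u₁, …, uₗ). It equals t on both arcs, so some uᵢ has order exactly one on both. In the chart obtained by dividing by uᵢ, the new lifts agree modulo tʲ⁻¹. We may thus follow a chain of charts in which, after fewer than d blowing ups, the two lifts still have the same base point.

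Suppose that K is a unit times a monomial at that point. Since K ≥ 0, the monomial is a square $u^{2h}$. The pull-backs of y and xᵈ are bounded by a constant times $|u^h|$, so

$$y=u^h\varphi_1,\qquad x^d=u^h\varphi_2$$

with φ₁ and φ₂ analytic. On both arcs K ≍ t²ᵈ, so φ₂ is nonzero at the base point. Hence y/xᵈ extends continuously there. But it equals 0 on one arc and 1 on the other, a contradiction. The depth is therefore at least d. Q.E.D.

## 4 Discussion and Conclusion

We extended the formula of Aoyagi and Watanabe to fewer than κᵣ missing entries. We also showed that, when H ≥ 2 and min{M, N, M+N−H} is large, missing entries can produce any rational class of λ modulo ½ℤ and any order m.

For r = 0, the restriction in Main Theorem (1) cannot be relaxed by more than one entry. Take C = 0 and remove k = κ₀+1 entries from a longest row or column. Then Δ(ξ) consists of the coordinates of ξ and zeros, so the formula would give λ = λ₀. However, every nonzero completion has rank one. Lemma 2 at such a completion, together with (8), gives 2λ ≤ 2λ₁ − k < 2λ₀.

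The results have two further consequences for learning theory.

First, they apply to complete data if the network has direct connections. Give the network a freely weighted connection from input j to output i for each (i, j) ∉ Ω. For any input distribution with positive definite second moment matrix, rules (a) and (b) show that its pair is (λ + k/2, m). Thus, when H and min{M, N, M+N−H} are large, diagonal direct connections already produce universality.

Second, the constructions give test problems for MCMC estimates of marginal likelihoods. They are bilinear Gaussian models with two hidden units, whose λ is known exactly and whose m can be prescribed.

Our true matrices are specially constructed and have rank at least two. We make no universality claim for generic true matrices or for the zero matrix. For the zero matrix with H = 2, the ideal is a binomial edge ideal, whose threshold was studied by LaClair [6]. We have not optimized the constant c, nor classified the values that occur when min{M, N, M+N−H} is bounded and larger than one.
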